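\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\Prob}}
\newcommand{\Op}{O_{\Prob}}
\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\Rightarrow}
\renewcommand{\hat}{\widehat}

\title{Stability and Wald Inference under Variance-Aware UCB\\
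with Many Arms and Anytime Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which arms of a variance-aware UCB policy have asymptotically deterministic pull counts, and what happens to Wald inference when some do not? Fan, Han, Lv, Xu and Zhou settled the stability question for two arms and a known horizon $T$. We treat $K=o(\log T)$ arms under both fixed-horizon and anytime exploration, for a family of policies that contains theirs and UCB-V. We give a necessary and sufficient condition for the stability of each arm. As many as $K-1$ arms can be unstable. When the effective sample sizes diverge, the Wald statistic is asymptotically normal uniformly over all coefficient vectors if and only if an optimal arm is stable. This equivalence fails once $K$ has order $\log T$. For targets involving boundedly many arms, we identify every limit law of the Wald statistic, including a case left open for two arms. The limit is standard normal, without stability, whenever the nonzero coefficients differ in size by a factor $o(\sqrt{\log T})$. The proofs rest on two facts: (i) the final allocation is asymptotically the balanced allocation of a single random budget; and (ii) by a min--max formula for the running minimum of the winning index, each count is asymptotically determined by the rewards of lower-ranked arms.
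\end{abstract}

\section{Introduction}\label{sec:intro}

An experimenter who has run a bandit algorithm often wants confidence intervals for contrasts among the arms. The algorithm chose the sample sizes in response to the rewards, so the textbook Wald interval needs a justification. The standard one, going back to Lai and Wei~\cite{LW}, is stability: if every count is asymptotically deterministic, a martingale central limit theorem applies.

Variance-aware upper confidence bound (UCB) policies can violate stability. For two arms and an exploration level fixed by the horizon, Fan, Han, Lv, Xu and Zhou~\cite{FHLXZ} determined exactly when this happens. They also proved that fixed targets keep their Gaussian limits, and that a Gaussian approximation uniform over targets is equivalent to stability. Their proofs use both restrictions. With two arms, one count determines the other. With a fixed exploration level, the index of an arm does not depend on the round at which a given count is reached. They list more arms, round-dependent bonuses, and one undetermined family of Wald limits among their open problems~\cite[Section~6]{FHLXZ}.

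This paper addresses these three problems. We ask the following for many arms and for policies that need not know the horizon.
\begin{enumerate}[label=(\roman*)]
\item \emph{Stability:} Exactly which arms are stable, and what is the joint behavior of the others?
\item \emph{Inference:} Exactly which linear targets have Gaussian Wald limits, and what are the remaining limits?
\end{enumerate}

\subsection{Model and policy}\label{sec:model}

At horizon $T$ there are $K=K_T\ge2$ arms. Except in Proposition~\ref{prop:many}, we assume
\begin{equation}\label{eq:K}
K=o(\log T).
\end{equation}
Arm $a$ produces i.i.d.\ rewards $X_{a,1},X_{a,2},\ldots$ in $[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2$, independently of the other arms. The laws may change with $T$ in any way. We label the arms so that $\mu_1\ge\dots\ge\mu_K$ and put $\Delta_a=\mu_1-\mu_a$. Ties and zero variances are allowed. Let
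\[
\bar X_{a,n}=\frac1n\sum_{i\le n}X_{a,i},\qquad
\hat\sigma_{a,n}^2=\frac1n\sum_{i\le n}(X_{a,i}-\bar X_{a,n})^2,\qquad
S_{a,n}=\sum_{i\le n}(X_{a,i}-\mu_a).
\]

Fix $\rho,\kappa>0$, and let $\oplus$ stand for either the maximum or the sum. The index of arm $a$ at count $n$ and exploration level $\gamma$ is
\[
\UCB_a(n,\gamma)=\bar X_{a,n}+\Big(\hat\sigma_{a,n}\sqrt{\gamma/n}\ \oplus\ \kappa\gamma/n\Big).
\]
Let $n_{a,t}$ count the pulls of arm $a$ in the first $t$ rounds, and write $c=\rho\log T$. After one pull of each arm, round $t$ goes to an arm maximizing $\UCB_a(n_{a,t-1},c_t)$, with a fixed tie-breaking rule. Here
\[
c_t=c\quad\text{(fixed horizon)}\qquad\text{or}\qquad c_t=\rho\log t\quad\text{(anytime)}.
\]
The fixed-horizon rule with $\oplus=\max$, $\kappa=1$ and $K=2$ is that of~\cite{FHLXZ}. The anytime rule with $\oplus=+$ is UCB-V~\cite{AMS}. Unless stated otherwise, every result covers all four combinations.

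\subsection{Overview of the results}

\begin{definition}[\cite{LW,KZ}]
An arm $a=a_T$ is \emph{stable} if $n_{a,T}/m_T\pto1$ for some deterministic $m_T\to\infty$.
\end{definition}

\paragraph{Allocation stability.}
Let $n_a^\star$ be the counts that sum to $T$ and equalize the population indices, and let $h_a$ be the population bonus of arm $a$ at $n_a^\star$. Theorem~\ref{thm:sharp} states that arm $a$ is stable \emph{if and only if}
\[
\sqrt{\log T}\ \frac{\sum_b n_b^\star\,\min\{1,h_a/h_b\}}{\big(\sum_b (n_b^\star)^2\big)^{1/2}}\longrightarrow\infty .
\]
In contrast to the two-armed case, suboptimal arms can be unstable. All unstable counts are driven by one asymptotically Gaussian variable (Proposition~\ref{prop:critical}).

\paragraph{Gaussian inference.}
Assume that the effective sample sizes diverge. Theorem~\ref{thm:fixed} gives a standard normal Wald limit for targets on boundedly many arms whose nonzero coefficients have ratios $o(\sqrt{\log T})$. Theorem~\ref{thm:uniform} shows that the approximation is uniform over all coefficient vectors exactly when arm~1 is stable. Neither the order $\sqrt{\log T}$ in the first result nor the range \eqref{eq:K} in the second can be improved. Theorem~\ref{thm:limits} describes all limits for targets on boundedly many arms, and hence for all targets when $K$ is fixed. Theorems~\ref{thm:fixed} and~\ref{thm:limits} go beyond~\cite{FHLXZ} even for the two-armed policy studied there.

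\subsection{Related work}

\paragraph{Variance-dependent exploration.}
UCB-V is due to Audibert, Munos and Szepesv\'ari~\cite{AMS}. Its instability was discovered in~\cite{FHLXZ0}, an earlier version of~\cite{FHLXZ} that also gives deterministic count approximations away from the unstable regime. The closest results to ours are Theorems~2.3, 3.1 and~3.3 of~\cite{FHLXZ}, which are contained in our Theorems~\ref{thm:sharp}, \ref{thm:fixed} and~\ref{thm:uniform}. We take three ideas from that paper: measuring index errors relative to the bonus, replacing an empirical index by its population version, and detecting a non-Gaussian limit through its mean.

\paragraph{Asymptotic behavior in multi-armed bandits.}
Stability of canonical UCB was established in~\cite{KaZe,KZ,HKZ}, and \cite{KZ} allows a growing number of arms. Chen and Lu~\cite{CL} linearize the index-balancing equations to obtain a joint central limit theorem for two arms, and state a $K$-armed version without proof. Wang, Chen and Lu~\cite{WCL} develop this approach for stable index policies and identify a standardized bias of order $(\log T)^{-1/2}$ under UCB1. Our expansion is in the same spirit. However, we linearize the time needed to reach a given index level, which remains possible when the counts are unstable. Running minima of indices are a classical tool for the Gittins index~\cite{Man,Web}. For instability under other policies, see~\cite{PK,CL2,Han}.

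\paragraph{Inference after adaptive sampling.}
Shen et al.~\cite{Shen} show that stability in the direction of the target can replace stability of the whole design. Han~\cite{Han} derives non-Gaussian limits for the unstable arms of Thompson sampling. The constant in Corollary~\ref{cor:size} is the one found by Proschan and Hunsberger~\cite{PH} for two-stage trials with a data-dependent sample size. Our contribution there is that it is also the exact worst case for the present policies.

\paragraph{Asymptotic notation.}
Limits are taken as $T\to\infty$, and inequalities are asserted for all large $T$. The constant $C$ may change between occurrences. It depends only on $\rho$ and $\kappa$, and in specific examples on their fixed parameters. We write $\vee$ and $\wedge$ for maximum and minimum, $\asymp$ for equality up to constant factors, and $\Phi$ for the standard normal distribution function.

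\paragraph{Organization.}
Section~\ref{sec:stability} treats the counts and Section~\ref{sec:inference} the Wald statistic. Section~\ref{sec:discussion} states what remains open. The proofs are in the appendices.

\section{Allocation stability}\label{sec:stability}

\subsection{Balancing counts}

The population bonus $B_a(n)=\sigma_a\sqrt{c/n}\oplus\kappa c/n$ is a decreasing bijection of $(0,\infty)$. Let $m_a$ be its inverse. For $\lambda\ge1$,
\begin{equation}\label{eq:scale}
\lambda^{-1}B_a(n)\le B_a(\lambda n)\le\lambda^{-1/2}B_a(n),\qquad
\lambda^{-2}m_a(h)\le m_a(\lambda h)\le\lambda^{-1}m_a(h).
\end{equation}
Solving $B_a(n)=h$ also gives
\begin{equation}\label{eq:m}
\frac{c\sigma_a^2}{h^2}\vee\frac{\kappa c}{h}\le m_a(h)\le\frac{c\sigma_a^2}{h^2}+\frac{2\kappa c}{h}.
\end{equation}
Bringing every population index down to $\mu_1+x$, where $x>0$, takes
\[
\Psi(x)=\sum_a m_a(x+\Delta_a)
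\]
pulls. For a real \emph{budget} $N>0$, define
\[
x(N)=\Psi^{-1}(N),\qquad h_a(N)=x(N)+\Delta_a,\qquad n_a^\star(N)=m_a(h_a(N)).
\]
We abbreviate $h_a=h_a(T)$ and $n_a^\star=n_a^\star(T)$. The \emph{balancing counts} $n_a^\star(N)$ increase with $N$ and sum to $N$. Hence
\begin{equation}\label{eq:lip}
\sum_a|n_a^\star(N)-n_a^\star|=|N-T|.
\end{equation}
To first order, one scalar carries all the randomness in the allocation.

\begin{proposition}\label{prop:budget}
There is a random budget $\hat N>T/2$ such that, with probability tending to one,
\[
\max_a\Big|\frac{n_{a,T}}{n_a^\star(\hat N)}-1\Big|\le Cc^{-1/5}.
\]
\end{proposition}

We construct $\hat N$ in Appendix~\ref{app:budget}. Summing over the arms shows that $\hat N/T\pto1$. This does not imply stability, because a small count can be very sensitive to the budget.

\subsection{The stability boundary}

Put
\[
v=\frac{2\|n^\star\|_2}{\sqrt c},\qquad Q_a=\sum_b n_b^\star\Big(1\wedge\frac{h_a}{h_b}\Big).
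\]
Reward noise changes the number of pulls that arm $b$ needs by $\Op(n_b^\star/\sqrt c)$, and $v$ is the combined scale of these changes. The quantity $Q_a$ is, up to constants, the budget cut that halves $n_a^\star$. Stability is decided by comparing the two.

\begin{theorem}\label{thm:sharp}
An arm $a=a_T$ is stable if and only if
\begin{equation}\label{eq:sharp}
Q_a/v\to\infty.
\end{equation}
In that case $\max_{b\ge a}|n_{b,T}/n_b^\star-1|\pto0$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Note that $Q_1\le\dots\le Q_K=T$ and $v\le2T/\sqrt c$. Thus arm $K$ is always stable, and all arms are stable when arm~1 is.

\begin{remark}\label{rem:rootfree}
By \eqref{eq:rootfree} below,
\[
Q_a\asymp\inf_{x>\Delta_a}\big\{|\Psi(x)-T|\vee|\Psi(2x)-T|\big\}.
\]
For fixed $K$ we have $v\asymp T/\sqrt c$, so \eqref{eq:sharp} can be checked without solving the balancing equation.
\end{remark}

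\begin{example}
Fix $K$ and $1\le j<K$. Suppose $\Delta_a=O(T^{-1/2})$ and $\sigma_a=O(c^{-3/4})$ for $a\le j$, while $\Delta_b\asymp\sqrt{c/T}$ and $\sigma_b\asymp1$ for $b>j$. For $x\asymp T^{-1/2}$, \eqref{eq:m} gives $\Psi(x)=\sum_{b>j}c\sigma_b^2/\Delta_b^2+O(T/\sqrt c)$. By Remark~\ref{rem:rootfree}, all of the arms $1,\dots,j$ are unstable if
\[
\sum_{b>j}\frac{c\sigma_b^2}{T\Delta_b^2}=1+O(c^{-1/2}).
\]
The condition involves the noisy arms jointly. When there are several of them, none has the gap that would be critical in a two-armed problem.
\end{example}

\begin{remark}
Bernoulli arms are always stable. Indeed, they satisfy $\sigma_b^2\le\sigma_1^2+\Delta_b$, so \eqref{eq:m} gives $n_b^\star\le Cn_1^\star$ for all $b$. Hence $v\le C\sqrt{K/c}\,n_1^\star=o(Q_1)$.
\end{remark}

\subsection{The critical count limit}

Call a subsequence of horizons \emph{critical} if $Q_1=O(v)$ along it. The arms in $\cH=\{b:n_b^\star>(c/K)^{1/4}v\}$ are called \emph{heavy}, and the others \emph{light}. With $0/0=0$, set
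\[
p_a=\frac{n_a^\star}{\|n^\star\|_2},\qquad
Z_a^\star=\frac{S_{a,\lfloor n_a^\star\rfloor}}{\sigma_a\sqrt{n_a^\star}},\qquad
Y_T=\sum_{b\in\cH}p_bZ_b^\star,\qquad
\hat Y=\frac{T-\hat N}{v}.
\]

\begin{proposition}\label{prop:critical}
Along a critical subsequence, $\hat Y-Y_T\pto0$ and $Y_T\dto\cN(0,1)$.
\end{proposition}

The proof is in Appendix~\ref{app:critical}. Together with Proposition~\ref{prop:budget}, it says that the policy behaves like the balanced allocation of the budget $T-v\{Y_T+\op(1)\}$. When the heavy arms are lucky they take extra pulls, and the unstable counts all shrink together.

\section{Wald inference for linear targets}\label{sec:inference}

For a deterministic $u\in\R^K\setminus\{0\}$, let $\theta_T(u)=\sum_au_a\mu_a$ and $\hat\theta_T(u)=\sum_au_a\bar X_{a,n_{a,T}}$. Define
\[
\hat s_a=\frac{\hat\sigma_{a,n_{a,T}}}{\sqrt{n_{a,T}}},\qquad
\hat s(u)^2=\sum_au_a^2\hat s_a^{\,2},\qquad
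W_T(u)=\frac{\hat\theta_T(u)-\theta_T(u)}{\hat s(u)},\qquad
Z_a=\frac{\bar X_{a,n_{a,T}}-\mu_a}{\hat s_a}.
\]
A ratio with zero denominator is read as zero. As in~\cite{FHLXZ}, the results of this section assume
\begin{equation}\label{eq:ess}
\min_a n_{a,T}\sigma_a^2\pto\infty.
\end{equation}
A sequence $u_T\ne0$ has \emph{bounded support} if its number of nonzero entries is bounded in $T$. This is automatic for fixed $K$.

\subsection{Fixed and slowly changing targets}

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:ess}. If $u=u_T$ has bounded support and
\[
\frac{\max_a|u_a|}{\min_{a:u_a\ne0}|u_a|}=o\big(\sqrt{\log T}\big),
\]
then $W_T(u_T)\dto\cN(0,1)$.
\end{theorem}

In particular, Wald intervals for arm means and pairwise differences are asymptotically valid however many arms are unstable. One cannot replace $o$ by $O$: Example~3.8 of~\cite{FHLXZ} has coefficient ratio $2\sqrt c$ and a limit that is not standard normal.

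We prove the theorem in Appendix~\ref{app:fixed}. The main step separates a count from the rewards of a whole set $A$ of arms. Let $U_b^A(n,\gamma)=\mu_b+B_b(nc/\gamma)$ for $b\in A$, which is the population index at level $\gamma$. Let $U_b^A=\UCB_b$ for $b\notin A$. With the inner minimum taken over positive integers, define
\begin{equation}\label{eq:minmax}
x^A=\min_{T/24<t\le T}\ \min_{n_1+\dots+n_K<t}\ \max_b U_b^A(n_b,c_t)-\mu_1.
\end{equation}

\begin{proposition}\label{prop:cross}
Let $a$ and $A$ be deterministic with $a\in A\subset\{1,\dots,a\}$. Then $n_a^A=\lceil m_a(x^A+\Delta_a)\rceil$ is a function of the rewards of the arms outside $A$, and $n_{a,T}/n_a^A\pto1$.
\end{proposition}

The proof, in Appendix~\ref{app:cross}, shows that with high probability $x^\emptyset+\mu_1$ is exactly the smallest winning index in rounds $T/24<t\le T$. We then perturb the formula \eqref{eq:minmax} and never have to couple two runs of the policy. This is why a round-dependent bonus causes no difficulty.

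One consequence is that any fixed number of the statistics $Z_a$ are asymptotically independent and standard normal (Lemma~\ref{lem:joint}). For fixed $K$ we therefore have $\sup_uW_T(u)^2=\sum_aZ_a^2\dto\chi_K^2$, so Scheff\'e intervals do not need stability.

\subsection{Uniformity over target coefficients}

Let
\[
D_T=\sup_{u\in\R^K\setminus\{0\}}\ \sup_{z\in\R}\big|\Prob\{W_T(u)\le z\}-\Phi(z)\big|.
\]
There is no restriction on the support of $u$ here.

\begin{theorem}\label{thm:uniform}
Under \eqref{eq:ess},
\[
D_T\to0\quad\Longleftrightarrow\quad\text{arm 1 is stable}\quad\Longleftrightarrow\quad Q_1/v\to\infty.
\]
\end{theorem}

The range \eqref{eq:K} is the largest possible for this theorem. At $K\asymp\log T$, the small biases of the individual arms add up to a first-order shift.

\begin{proposition}\label{prop:many}
Suppose $K/c\to\lambda\in(0,\infty)$ and all arms share one fixed law with positive variance. Then $\max_a|Kn_{a,T}/T-1|\pto0$ and \eqref{eq:ess} holds, but
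\[
W_T(1,\dots,1)\dto\cN(-2\sqrt\lambda,1).
\]
\end{proposition}

The two results are proved in Appendices~\ref{app:uniform} and~\ref{app:many}.

\subsection{Limits for arbitrary coefficients}

For $y<T/v$, define the standard errors and weights at budget $T-vy$ by
\[
s_a(y)=\frac{\sigma_a}{\sqrt{n_a^\star(T-vy)}},\qquad
s(u,y)^2=\sum_au_a^2s_a(y)^2,\qquad
e_a(y)=\frac{u_as_a(y)}{s(u,y)}.
\]
Since $T/v\to\infty$, any fixed $y$ is eventually allowed. The Wald limit depends only on the deterministic function
\[
\varrho_T(y)=\sum_ap_ae_a(y)\in[-1,1].
\]
For a measurable $\varrho:\R\to[-1,1]$ and independent standard normal variables $G_1,G_2$, put
\[
W_\varrho=\varrho(G_2)\,G_2+\sqrt{1-\varrho(G_2)^2}\;G_1.
\]

\begin{theorem}\label{thm:limits}
Assume \eqref{eq:ess}, and let $u_T$ have bounded support.
\begin{enumerate}[label=(\roman*)]
\item Every subsequence has a further subsequence along which $\varrho_T$ converges pointwise to some $\varrho$, where $\varrho$ or $-\varrho$ is nonnegative and nonincreasing.
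\item Along any subsequence on which $\varrho_T\to\varrho$ almost everywhere, $W_T(u_T)\dto W_\varrho$.
\item $W_T(u_T)\dto\cN(0,1)$ if and only if $\varrho_T(y)-\varrho_T(0)\to0$ for every $y\in\R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Our first application is the case that Corollary~3.5 of~\cite{FHLXZ} leaves undetermined. We state it in the coordinates of that paper.

\begin{corollary}\label{cor:two}
Let $K=2$, $\oplus=\max$ and $\kappa=1$, and assume \eqref{eq:ess}. Suppose
\[
\sqrt c-\frac{\Delta_2\sqrt T}{\sigma_2}\to\xi\in\R,\quad
b_T:=\frac{c^{3/4}\sigma_1}{\sigma_2}\to0,\quad
g_T:=\frac{c^{3/2}}{\sigma_2\sqrt T}\to0,\quad
\tau_T:=\frac{u_{2,T}\,\sigma_2}{c^{1/4}\sigma_1}\to\infty.
\]
If $(\tau_T^2b_T^2,\tau_T^2g_T)\to(\alpha_1,\alpha_2)\in[0,\infty]^2$, then $W_T(1,u_{2,T})\dto W_\varrho$, where $\varrho=(1+1/w)^{-1/2}$ and
\[
w(y)=\infty\ \text{ for }y\le-\xi,\qquad
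w(y)=\frac{\alpha_1}{(\xi+y)^2}\vee\frac{\alpha_2}{\xi+y}\ \text{ for }y>-\xi.
\]
The limit is standard normal if and only if $\alpha_1\vee\alpha_2=\infty$.
\end{corollary}

When $\alpha_1=\alpha_2=0$, the limit equals $G_2$ on $\{G_2\le-\xi\}$ and $G_1$ otherwise. Our second application measures how far instability can distort a one-sided test.

\begin{corollary}\label{cor:size}
Fix $z>0$. Under the assumptions of Theorem~\ref{thm:limits},
\[
\limsup_T\Prob\{W_T(u_T)<-z\}\le\Phi(-z)+\tfrac14e^{-z^2/2}.
\]
The right side is the supremum of the left side over instances with fixed $K$ and targets on two arms.
\end{corollary}

For a nominal $5\%$ test this worst case is about $11.5\%$. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion}\label{sec:discussion}

For $K=o(\log T)$, the ratios $Q_a/v$ decide the stability of each arm and the uniform validity of Wald inference. Knowing the horizon changes neither these criteria nor the limit laws.

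Three questions remain. First, the range of $K$ is optimal for Theorem~\ref{thm:uniform}, but we do not know the stability boundary for larger $K$. The second-order term in our expansion, of size $T/c$, need not then be small compared with $v$. Second, when $K$ grows and arm~1 is unstable, Theorems~\ref{thm:fixed} and~\ref{thm:limits} do not cover targets of unbounded support. Third, we give no rates for the Gaussian approximation, so that problem from~\cite{FHLXZ} is not addressed here.

\appendix

\section{Proofs for Section~\ref{sec:stability}: Allocation stability}

Appendices~\ref{app:det}--\ref{app:crossing} use only $K=O(c)$. We use the probability lemmas of Appendix~\ref{app:prob} throughout.

\subsection{Deterministic bounds}\label{app:det}

\begin{lemma}\label{lem:det}
The following hold for every arm $a$ and budget $N>0$.
\begin{enumerate}[label=(\alph*)]
\item $x(T/2)\le C\sqrt{Kc/T}<T^{-1/3}$, and $n_a^\star(N)\ge\kappa c/2$ if $N\ge T/2$.
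\item If $|x(N)-x(T)|=\delta h_a$, then $|N-T|\ge\frac{\delta}{1+\delta}Q_a$.
\item $T-\Psi(x(T)+\delta h_a)\le2\delta Q_a$ for $\delta\ge1$. In particular, $n_a^\star(N)\le n_a^\star/2$ if $N\le T-2Q_a$.
\item $\sum_b\kappa c/h_b(N)\le\sqrt K\,Q_1+|N-T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some arm $b$ has $n_b^\star(T/2)\ge T/(2K)$, so $x(T/2)\le B_b(T/(2K))\le C\sqrt{Kc/T}$. For $N\ge T/2$ we then have $h_a(N)\le2$, and \eqref{eq:m} applies.

(b) Whatever the sign of $x(N)-x(T)$, \eqref{eq:scale} gives
\[
|n_b^\star(N)-n_b^\star|\ge n_b^\star\frac{\delta h_a}{h_b+\delta h_a}
\ge\frac{\delta}{1+\delta}\,n_b^\star\Big(1\wedge\frac{h_a}{h_b}\Big).
\]
Sum over $b$ and use \eqref{eq:lip}.

(c) By \eqref{eq:scale},
\[
n_b^\star-m_b(h_b+\delta h_a)\le n_b^\star\{1-(1+\delta h_a/h_b)^{-2}\}\le n_b^\star(1\wedge2\delta h_a/h_b).
\]
Summing gives the first claim. With $\delta=1$, it shows that $N\le T-2Q_a$ forces $h_a(N)\ge2h_a$, and the second claim follows from \eqref{eq:scale}.

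(d) Let $q_b=\kappa c/h_b\le n_b^\star$. Then
\[
Q_1=\sum_bn_b^\star q_b/q_1\ge\|q\|_2^2/q_1\ge\|q\|_2,
\]
so $\sum_bq_b\le\sqrt K\,Q_1$. This settles the case $N\le T$. For $N>T$, put $\lambda=h_b/h_b(N)>1$. Then
\[
\kappa c/h_b(N)-q_b=(\lambda-1)q_b\le(\lambda-1)n_b^\star\le n_b^\star(N)-n_b^\star.
\]
Sum over $b$.
\end{proof}

The lemma also gives the comparison used in Remark~\ref{rem:rootfree}:
\begin{equation}\label{eq:rootfree}
Q_a/6\le\inf_{x>\Delta_a}\big\{|\Psi(x)-T|\vee|\Psi(2x)-T|\big\}\le4Q_a.
\end{equation}
For the upper bound, take $x=h_a$ and use (c) with $\delta=2$. For the lower bound, let $d=|x-x(T)|\vee|2x-x(T)|$. Then $x\le2d$ and $x(T)\le3d$, so $h_a\le5d$. Now use (b) with $\delta\ge1/5$.

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Let the policy continue until round $3T$. Call a round $t$ \emph{late} if $T/24<t\le3T$. Late rounds satisfy $|c_t-c|\le C$. For $t>K$, let
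\[
L_t=\max_a\UCB_a(n_{a,t-1},c_t)-\mu_1 .
\]
Put $\eta=c^{-1/5}$, and let $\cE$ be the event that
\begin{align}
|\UCB_a(n,\gamma)-\mu_a-B_a(nc/\gamma)|&\le\eta B_a(nc/\gamma)
&&\text{for all $a$, $n\le3T$, $\gamma\ge c/3$},\label{eq:E1}\\
\UCB_1(n,c_t)&\ge\mu_1+1/t
&&\text{for all $\kappa c/4\le t\le T^{1/3}$, $n\le t$}.\label{eq:E2}
\end{align}
We claim that $\Prob(\cE)\to1$. By Lemma~\ref{lem:unif} with $\eps\asymp\eta^2$, \eqref{eq:E1} fails with probability at most $CKc\exp(-c^{1/5}/C)$. For \eqref{eq:E2}, apply the same lemma to arm~1 with $\gamma=\rho j$ and $n_0=e^{j+1}$, choosing a constant $\eps$ that makes the relative error at most $1/2$. The failure probabilities are summable in $j$, so their sum over $j\ge\lfloor\log(\kappa c/4)\rfloor$ tends to zero. Outside these failures,
\[
\UCB_1(n,c_t)-\mu_1\ge\kappa\rho j/(2t)\ge1/t\qquad\text{whenever }e^j\le t<e^{j+1},\ t\le T,\ n\le t.
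\]

On $\cE$, \eqref{eq:scale} and \eqref{eq:E1} give, for all late $t$ and all $n\le3T$,
\begin{equation}\label{eq:late}
|\UCB_a(n,c_t)-\mu_a-B_a(n)|\le2\eta B_a(n).
\end{equation}

\begin{lemma}\label{lem:level}
On $\cE$, the following hold for all $N\ge T/2$, all late $t$ and all arms $a$.
\begin{enumerate}[label=(\alph*)]
\item $L_{t'}>x(T/2)$ for every round $t'>K$ with $\kappa c/4\le t'\le T/24$.
\item If $L_t\le x(N)$, then $\UCB_a(n_{a,t-1},c_t)\le\mu_a+h_a(N)$ and $n_{a,t-1}\ge(1-C\eta)n_a^\star(N)$.
\item If $L_{t'}\ge x(N)$ for all late $t'\le t$, then $n_{a,t}\le(1+C\eta)n_a^\star(N)$. If moreover $n_{a,t}\ge\kappa c/4$, then $\UCB_a(n_{a,t}-1,c_t)\ge\mu_a+h_a(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t'\le T^{1/3}$, use \eqref{eq:E2} and Lemma~\ref{lem:det}(a). For larger $t'$ we have $c_{t'}\ge c/3$. Since $12(t'-1)<T/2$, some arm $b$ has a count $n=n_{b,t'-1}$ with $12n<n_b^\star(T/2)$. Its index is at least
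\[
\mu_b+\tfrac12B_b(3n)\ge\mu_b+B_b(12n)>\mu_1+x(T/2).
\]

(b) The index bound is the definition of $L_t$. The count bound follows from it by \eqref{eq:late} and \eqref{eq:scale}.

(c) If $n_{a,t}<\kappa c/4$, the count bound follows from Lemma~\ref{lem:det}(a). Otherwise, the last pull of $a$ up to round $t$ occurs at a round $t'>K$ with $t'\ge\kappa c/4$. By the hypothesis or by (a), $L_{t'}\ge x(N)$. The index is nondecreasing in the exploration level, so
\[
\UCB_a(n_{a,t}-1,c_t)\ge\UCB_a(n_{a,t}-1,c_{t'})=\mu_1+L_{t'}\ge\mu_a+h_a(N).
\]
By \eqref{eq:late} and \eqref{eq:scale}, $n_{a,t}-1\le(1+2\eta)^2n_a^\star(N)$. Finally, $1\le\eta n_a^\star(N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $\hat x=\min_{T/24<t\le T}L_t$, attained at round $t^*$. On $\cE$ we have $\hat x>0$, by \eqref{eq:late} for arm~1. Define $\hat N=\Psi(\hat x)$ on $\cE$, and $\hat N=T$ elsewhere.

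Work on $\cE$. If $\hat x\ge x(T/2)$, then summing Lemma~\ref{lem:level}(c) over the arms gives $T\le(1+C\eta)T/2$, which is false. Hence $\hat N>T/2$. Apply (b) at round $t^*$ and (c) at round $T$, both with $N=\hat N$. Writing $j_a=n_{a,t^*-1}$, we get
\begin{gather}
(1-C\eta)n_a^\star(\hat N)\le j_a\le n_{a,T}\le(1+C\eta)n_a^\star(\hat N),\label{eq:term1}\\
\UCB_a(j_a,c_{t^*})\le\mu_a+h_a(\hat N)\le\UCB_a(n_{a,T}-1,c_T).\label{eq:term2}
\end{gather}
The first line is the claim.
\end{proof}

\subsection{The count at which an index crosses a level}\label{app:crossing}

Let $\Xi_a(\cdot)$ be the variable of Lemma~\ref{lem:mom} for arm $a$. The next lemma holds on every reward path.

\begin{lemma}\label{lem:crossing}
Let $\bar m\ge\kappa c/2$ and $\Xi=\Xi_a(\bar m)$. Let $m$ be real and $j\le n$ be integers, with $m,j,n-1,n\in[\bar m/2,2\bar m]$. Put $h=B_a(m)$, and suppose that for some late $t,t'$,
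\[
\UCB_a(j,c_t)\le\mu_a+h\le\UCB_a(n-1,c_{t'}).
\]
Then $|n-m|\le C\Xi m/\sqrt c$. Moreover, with $R=C\Xi^2(m/c+\sqrt c/h)$,
\[
2S_{a,j}/h-R\le n-m\le2S_{a,n}/h+R.
\]
\end{lemma}

\begin{proof}
Drop the subscript $a$. For an integer $k\in[\bar m/2,2\bar m]$ and a late round $t$, write
\begin{equation}\label{eq:decomp}
\UCB(k,c_t)-\mu-h=S_k/k+\{B(k)-h\}+r,\qquad |r|\le C\Xi\sqrt c/m+Ch/c.
\end{equation}
The two terms in the bound come from replacing $\hat\sigma_k$ by $\sigma$ and $c_t$ by $c$.

Since $h\ge\sigma\sqrt{c/m}\vee\kappa c/m$, both $|S_k|/k$ and $|r|$ are at most $C\Xi h/\sqrt c$. By \eqref{eq:scale}, $B(k)-h$ has the sign of $m-k$ and modulus at least $h|k-m|/(Cm)$. The two hypotheses therefore give $j\ge m-C\Xi m/\sqrt c$ and $n-1\le m+C\Xi m/\sqrt c$. As $j\le n$, each of $j$, $n-1$ and $n$ is within $C\Xi m/\sqrt c$ of $m$.

Now let $k\in\{j,n-1\}$. The operation $\oplus$ is homogeneous and is 1-Lipschitz in each argument, so
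\[
\big|B(k)-h\sqrt{m/k}\big|\le\Big|\frac{\kappa c}{k}-\frac{\kappa c}{\sqrt{mk}}\Big|\le C\Xi\sqrt c/m.
\]
Also $2k(\sqrt{m/k}-1)=m-k-(\sqrt m-\sqrt k)^2$, and the last square is at most $C\Xi^2m/c$. Multiplying \eqref{eq:decomp} by $2k/h$ thus gives $m-k+2S_k/h$, up to an error of at most $R$. This product is nonpositive for $k=j$ at round $t$, and nonnegative for $k=n-1$ at round $t'$. To conclude, use $j\le n$ and $|S_n-S_{n-1}|\le1$, and absorb $1+2/h$ into $R$.
\end{proof}

\subsection{The time to reach a level}

For a deterministic $N\in[T/2,2T]$, let $\nu(N)+1$ be the first late round $t$ with $L_t\le x(N)$. Put $\nu(N)=3T$ if there is none. Since $L_t$ is known after round $t-1$, $\nu(N)$ is a stopping time. On $\cE$,
\begin{equation}\label{eq:dual}
\hat N\ge N\iff\nu(N)<T.
\end{equation}
Define the sum of independent centered variables
\[
\Lambda(N)=\sum_a\frac{2S_{a,\lfloor n_a^\star(N)\rfloor}}{h_a(N)}.
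\]
Its $a$th term has variance at most $4n_a^\star(N)^2/c$, because $h_a(N)^2\ge c\sigma_a^2/n_a^\star(N)$. By \eqref{eq:lip},
\begin{equation}\label{eq:sd}
\{\E\Lambda(N)^2\}^{1/2}\le v+2|N-T|/\sqrt c.
\end{equation}

\begin{lemma}\label{lem:hit}
For every deterministic sequence $N\in[T/2,2T]$,
\[
\nu(N)=N+\Lambda(N)+\op(v+Q_1+|N-T|).
\]
\end{lemma}

\begin{proof}
Work on $\cE$ and write $\nu=\nu(N)$. The level is reached, since otherwise Lemma~\ref{lem:level}(c) would give $3T\le(1+C\eta)N$. Part (b) at round $\nu+1$ gives $n_{a,\nu}\ge(1-C\eta)n_a^\star(N)$ for all $a$. In particular, $\nu$ is late and (c) applies at round $\nu$. Thus $\max_a|n_{a,\nu}/n_a^\star(N)-1|\le C\eta$.

Lemma~\ref{lem:crossing} now applies with $\bar m=m=n_a^\star(N)$ and $j=n=n_{a,\nu}$. Summing over the arms and using $\E\Xi_a^2\le C$, we obtain
\[
\nu=N+\sum_a\frac{2S_{a,n_{a,\nu}}}{h_a(N)}+\Op\Big(\frac Tc+\sum_a\frac{\sqrt c}{h_a(N)}\Big).
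\]
By Cauchy--Schwarz, $T/c\le\sqrt{K/c}\,v$. By Lemma~\ref{lem:det}(d), the last sum is at most $C\sqrt{K/c}\,(Q_1+|N-T|)$. Both are negligible under \eqref{eq:K}. Finally, Lemma~\ref{lem:wald} and \eqref{eq:sd} allow us to replace each $n_{a,\nu}$ by $\lfloor n_a^\star(N)\rfloor$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

\begin{proof}
Put $M=(c/K)^{1/4}\to\infty$. A light arm has $p_a\le2M/\sqrt c$, so
\begin{equation}\label{eq:light}
\sum_{a\notin\cH}p_a^2\le4\sqrt{K/c}\to0.
\end{equation}
For a heavy arm $b$, criticality gives
\[
\kappa c/h_b\le\kappa c/h_1\le n_1^\star\le Q_1=O(v)=O(n_b^\star/M).
\]
So the term $\kappa c/n_b^\star$ of its bonus is $o(h_b)$. It follows that, uniformly over $b\in\cH$,
\begin{equation}\label{eq:heavy}
h_b\sim\sigma_b\sqrt{c/n_b^\star},\qquad n_b^\star\sigma_b^2/c\to\infty.
\end{equation}
Hence $Y_T$ is a sum of independent, centered, uniformly small terms whose total variance tends to one. Lindeberg's theorem gives $Y_T\dto\cN(0,1)$.

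Fix $y\in\R$ and let $N=T-vy$. By \eqref{eq:lip}, the light arms contribute at most $4K(M+|y|)^2/c=o(1)$ to the variance of $\Lambda(N)/v$. Uniformly over heavy arms, \eqref{eq:lip} gives $n_b^\star(N)\sim n_b^\star$, and hence $h_b(N)\sim h_b$. By \eqref{eq:heavy},
\[
\frac{2}{vh_b(N)}\sim\frac{p_b}{\sigma_b\sqrt{n_b^\star}}.
\]
The $b$th term of $\Lambda(N)/v$ therefore differs from $p_bZ_b^\star$ by a centered variable of variance $o(p_b^2)$. By independence, $\Lambda(N)/v=Y_T+\op(1)$. Lemma~\ref{lem:hit} becomes
\[
\nu(T-vy)=T+v\{Y_T-y+\op(1)\}.
\]
By \eqref{eq:dual}, for every $\eps>0$ the events $\{\hat Y\le y,\ Y_T>y+\eps\}$ and $\{\hat Y>y,\ Y_T<y-\eps\}$ have vanishing probability. Since $Y_T$ is tight, applying this on a finite grid of values of $y$ gives $\hat Y-Y_T\pto0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Sufficiency]
Assume \eqref{eq:sharp} and fix $\eps\in(0,1/2)$. Since $Q_1\le Q_a\le T$, Lemma~\ref{lem:hit} and \eqref{eq:sd} give
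\[
\nu(T\pm\eps Q_a)=T\pm\eps Q_a+\op(Q_a).
\]
By \eqref{eq:dual}, $\hat N-T=\op(Q_a)$. Lemma~\ref{lem:det}(b) then gives
\begin{equation}\label{eq:levelstable}
\hat x-x(T)=\op(h_a).
\end{equation}
As $h_b\ge h_a$ for $b\ge a$, \eqref{eq:scale} yields $\max_{b\ge a}|n_b^\star(\hat N)/n_b^\star-1|\pto0$. Proposition~\ref{prop:budget} completes the proof, since $n_a^\star\to\infty$ by Lemma~\ref{lem:det}(a).
\end{proof}

\begin{proof}[Necessity]
Suppose $Q_a\le M_0v$ along a subsequence, for a constant $M_0$. This subsequence is critical. By Proposition~\ref{prop:critical}, the events $\{\hat Y\le0\}$ and $\{\hat Y\ge2M_0\}$ both have positive limiting probability. On the first, $n_a^\star(\hat N)\ge n_a^\star$. On the second, $n_a^\star(\hat N)\le n_a^\star/2$ by Lemma~\ref{lem:det}(c). In view of Proposition~\ref{prop:budget}, a deterministic normalizer $m_T$ would satisfy both $\liminf m_T/n_a^\star\ge1$ and $\limsup m_T/n_a^\star\le1/2$ along the subsequence. This is impossible.
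\end{proof}

\section{Proofs for Section~\ref{sec:inference}: Wald inference}

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

\begin{proof}
The rewards of the arms in $A$ do not appear in \eqref{eq:minmax}. Also $x^A+\Delta_a>0$ because $a\in A$, so $n_a^A$ is well defined.

We first show that $x^\emptyset=\hat x$ on $\cE$. The actual counts before round $t$ are feasible in \eqref{eq:minmax}, so $x^\emptyset\le\hat x<x(T/2)$. Conversely, let $(t,n_1,\dots,n_K)$ be a minimizer. For every $b$ we have $\kappa c_t/n_b\le\mu_1+x^\emptyset\le2$, and so $n_b\ge\kappa c/4$. Since $\sum_bn_b<t$, some arm $b$ receives its $(n_b+1)$th pull at a round $t'\le t$. This round satisfies $t'>K$ and $t'\ge\kappa c/4$, and
\[
L_{t'}=\UCB_b(n_b,c_{t'})-\mu_1\le\UCB_b(n_b,c_t)-\mu_1\le x^\emptyset<x(T/2).
\]
By Lemma~\ref{lem:level}(a), $t'$ is late. Hence $\hat x\le x^\emptyset$.

Next we compare $x^\emptyset$ with $x^A$. Each $b\in A$ has $\mu_b\ge\mu_a$, so at every feasible point \eqref{eq:E1} gives
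\[
|\UCB_b(n_b,c_t)-U_b^A(n_b,c_t)|\le\eta\{U_b^A(n_b,c_t)-\mu_a\}.
\]
The other indices are unchanged. Therefore the ratio of $\max_b\UCB_b-\mu_a$ to $\max_bU_b^A-\mu_a$ lies in $[1-\eta,1+\eta]$ at every feasible point. Taking minima gives
\[
(1-\eta)(x^A+\Delta_a)\le\hat x+\Delta_a\le(1+\eta)(x^A+\Delta_a).
\]
The claim follows from \eqref{eq:scale} and \eqref{eq:term1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

When $K$ grows, errors that are negligible for each arm could accumulate. The next lemma rules this out for stable arms.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:ess}. Let $a_0=a_{0,T}$ satisfy $Q_{a_0}/v\to\infty$, and let $u=u_T\ne0$ be supported on $\{a\ge a_0\}$. Then
\[
\frac{\hat\theta_T(u)-\theta_T(u)}{s(u,0)}=\sum_ae_a(0)Z_a^\star+\op(1),\qquad
\frac{\hat s(u)}{s(u,0)}\pto1,\qquad W_T(u)\dto\cN(0,1).
\]
\end{lemma}

\begin{proof}
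Throughout, $a$ ranges over $a\ge a_0$, and $e_a=e_a(0)$, so that $\sum e_a^2=1$. Theorem~\ref{thm:sharp} and \eqref{eq:ess} give $\min_an_a^\star\sigma_a^2\to\infty$. By Lindeberg's theorem, $\sum e_aZ_a^\star\dto\cN(0,1)$.

By \eqref{eq:levelstable}, there is a deterministic $\delta\to0$ such that $\cE'=\cE\cap\{\hat x\in I\}$ has probability tending to one, where $I=[x(T)-\delta h_{a_0},\,x(T)+\delta h_{a_0}]$. Put
\[
\Xi_a=\Xi_a(n_a^\star),\qquad
\zeta_a=\frac{S_{a,\,n_{a,T}\wedge2\lfloor n_a^\star\rfloor}}{\sigma_a\sqrt{n_a^\star}},\qquad
f_a(x)=\frac{n_a^\star}{m_a(x+\Delta_a)}.
\]
On $\cE'$ the truncation in $\zeta_a$ is inactive, and
\[
\frac{\hat\theta_T(u)-\theta_T(u)}{s(u,0)}
=\sum e_a\zeta_a+\sum e_a\zeta_a\{f_a(\hat x)-1\}
+\sum e_a\zeta_a\Big\{\frac{n_a^\star}{n_{a,T}}-f_a(\hat x)\Big\}.
\]
By Lemma~\ref{lem:wald}, the first sum is $\sum e_aZ_a^\star+\op(1)$. The same lemma, with $k_a=0$, gives $\E(\sum w_a\zeta_a)^2\le2\sum w_a^2$ for deterministic $w_a$.

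For the second sum, note that $f_a(x(T))=1$. By \eqref{eq:scale}, $f_a$ is Lipschitz on $I$ with constant $C/h_a\le C/h_{a_0}$. On $\cE'$ the modulus of the second sum is therefore at most $\int_I|\sum e_a\zeta_af_a'(x)|\,dx$. This integral has mean at most $C\delta\to0$.

For the third sum, use \eqref{eq:term1} and \eqref{eq:term2} to apply Lemma~\ref{lem:crossing} with $\bar m=n_a^\star$ and $m=n_a^\star(\hat N)$. On $\cE'$, the factor in braces then has modulus at most $C\Xi_a/\sqrt c$. Moreover,
\[
c^{-1/2}\,\E\sum|e_a\zeta_a|\Xi_a\le C\sqrt{K/c}\to0.
\]

Finally, $\hat s(u)^2/s(u,0)^2=\sum e_a^2(n_a^\star/n_{a,T})\hat\sigma_{a,n_{a,T}}^2/\sigma_a^2$. On $\cE'$ the count ratios tend to one uniformly, and
\[
\sum e_a^2(\hat\sigma_{a,n_{a,T}}/\sigma_a-1)^2\le\sum e_a^2\,\Xi_a^2/(n_a^\star\sigma_a^2).
\]
The mean of the right side tends to zero. This proves the second claim, and the third follows.
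\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The second equivalence is Theorem~\ref{thm:sharp}. If $Q_1/v\to\infty$, Lemma~\ref{lem:stable} with $a_0=1$ gives $W_T(u_T)\dto\cN(0,1)$ for every deterministic sequence $u_T\neq0$. Since $\Phi$ is continuous, $D_T\to0$.

Otherwise, work along a subsequence on which $Q_1\le M_0v$. Arm~1 is then light. Let $u^0_b=p_b/s_b(0)$ for $b\in\cH$, and let the other entries of $u^0$ vanish. Every heavy arm has $Q_b\ge n_b^\star>(c/K)^{1/4}v$, so Lemma~\ref{lem:stable} applies with $a_0=\min\cH$. Together with \eqref{eq:light} and Proposition~\ref{prop:critical}, it gives
\[
\hat\theta_T(u^0)-\theta_T(u^0)=\hat Y+\op(1),\qquad\hat s(u^0)\pto1.
\]
Obtain $u^\pm$ from $u^0$ by setting the first entry to $\pm1/s_1(0)$. The two targets have the same estimated standard error, so the arm-1 errors cancel when their Wald statistics are added. By Proposition~\ref{prop:budget} and Lemma~\ref{lem:mom},
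\[
W_T(u^+)+W_T(u^-)=2\hat Y\omega_T(\hat Y)+\op(1),\qquad
\omega_T(y)=\Big(1+\frac{n_1^\star}{n_1^\star(T-vy)}\Big)^{-1/2}.
\]
The function $\omega_T$ is nonincreasing, with $\omega_T(0)=2^{-1/2}$. By Lemma~\ref{lem:det}(c), $\omega_T(2M_0)\le3^{-1/2}$. By Lemma~\ref{lem:helly}, along a further subsequence the sum converges in law to $2G_2\omega(G_2)$, where $\omega$ is bounded, nonincreasing and nonconstant. If $G_2'$ is an independent copy of $G_2$, then
\begin{equation}\label{eq:cov}
2\E[G_2\omega(G_2)]=\E\big[(G_2-G_2')\{\omega(G_2)-\omega(G_2')\}\big]<0.
\end{equation}
Suppose $D_T\to0$. Then $(W_T(u^+),W_T(u^-))$ has a further subsequential limit with standard normal marginals. The sum of its coordinates has mean zero, which contradicts \eqref{eq:cov}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:many}}\label{app:many}

\begin{proof}
Appendices~\ref{app:det}--\ref{app:crossing} apply because $K=O(c)$. Let $\sigma$ be the common standard deviation, and put $\bar m=T/K$ and $m=\hat N/K=n_a^\star(\hat N)$. Work on $\cE$. By \eqref{eq:term1} and its sum over $a$, the numbers $m$, $j_a$ and $n_{a,T}$ all lie in $J=[(1-C\eta)\bar m,(1+C\eta)\bar m]$. This proves the first two claims.

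Put
\[
\Xi_a=\Xi_a(\bar m),\qquad
\zeta_a=\frac{S_{a,n_{a,T}}}{\sigma\sqrt{\bar m}},\qquad
\Omega_a=\max_{n,n'\in J}\frac{|S_{a,n}-S_{a,n'}|}{\sigma\sqrt{\bar m}}.
\]
Then $|\zeta_a|\le\Xi_a$ on $\cE$. Doob's inequality gives $\E\Omega_a^2\le C\eta$, and Lemma~\ref{lem:mom} gives $\E\Xi_a^4\le C$.

Apply Lemma~\ref{lem:crossing} to \eqref{eq:term2}. Here $h=\hat x\sim\sigma\sqrt{c/m}$, so $\sqrt c/h\le m/c$. The lemma expands $n_{a,T}/m-1$ and bounds its square by $C\Xi_a^2/c$. Taking reciprocals,
\[
\frac{m}{n_{a,T}}=1-\beta\zeta_a+O\Big(\frac{\Omega_a}{\sqrt c}+\frac{\Xi_a^2}{c}\Big),\qquad
\beta=\frac{2\sigma\sqrt{\bar m}}{m\hat x}\sim\frac2{\sqrt c}.
\]
Since $|\hat\sigma_{a,n_{a,T}}-\sigma|\le\Xi_a/\sqrt{\bar m}$, we have $\hat s(1,\dots,1)^2=\{1+\op(1)\}K\sigma^2/\bar m$. Therefore
\[
W_T(1,\dots,1)=\{1+\op(1)\}\Big[\frac1{\sqrt K}\sum_a\zeta_a-\frac{\beta}{\sqrt K}\sum_a\zeta_a^2
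+\Op\Big(\sqrt{\frac{K\eta}{c}}+\frac{\sqrt K}{c}\Big)\Big].
\]
The first term in brackets tends to $\cN(0,1)$ by Lemma~\ref{lem:wald} and the central limit theorem. Since $|\zeta_a-Z_a^\star|\le\Omega_a$ and the $Z_a^\star$ are i.i.d.\ with bounded fourth moments, $K^{-1}\sum\zeta_a^2\pto1$. The second term thus tends to $-2\sqrt\lambda$, and the third tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{lemma}\label{lem:joint}
Assume \eqref{eq:ess}. Fix $r$, and let $a_1<\dots<a_r$ be deterministic arms, possibly depending on $T$. Then $(Z_{a_1},\dots,Z_{a_r})\dto\cN(0,I_r)$. Along a critical subsequence on which $p_{a_i}\to\pi_i$ for each $i$,
\[
(Z_{a_1},\dots,Z_{a_r},\hat Y)\dto(\zeta,G_2)\sim
\cN\left(0,\begin{pmatrix}I_r&\pi\\ \pi^\top&1\end{pmatrix}\right).
\]
\end{lemma}

\begin{proof}
Let $J$ consist of all $r$ arms for the first claim, and of the light ones among them for the second. By passing to subsequences, we may assume that $\{i:a_i\in J\}$ does not depend on $T$. For $a\in J$, apply Proposition~\ref{prop:cross} with $A=\{b\in J:b\le a\}$. Write $n_a^\circ=n_a^A$ and $Z_a^\circ=S_{a,n_a^\circ}/(\sigma_a\sqrt{n_a^\circ})$.

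Conditioning on the rewards of all arms other than $a$ fixes $n_a^\circ$. Kolmogorov's inequality, applied on both sides of $n_a^\circ$, gives
\[
\Prob\big(|S_{a,n_{a,T}}-S_{a,n_a^\circ}|>\eps\sigma_a\sqrt{n_a^\circ}\big)
\le\Prob(|n_{a,T}/n_a^\circ-1|>\delta)+2\delta/\eps^2
\]
for $\eps>0$ and $\delta\in(0,1)$. With Lemma~\ref{lem:mom}, this shows that $Z_a=Z_a^\circ+\op(1)$. Also $n_a^\circ\sigma_a^2\pto\infty$ and the rewards are bounded. Hence the conditional characteristic function of $Z_a^\circ$ converges in probability to that of $\cN(0,1)$.

If $b>a$ are both in $J$, then $Z_b^\circ$ does not involve the rewards of arm $a$. We can therefore remove the variables $Z_a^\circ$ from a joint characteristic function one at a time, in increasing order of $a$. This shows that $(Z_a)_{a\in J}$ is asymptotically standard normal, and asymptotically independent of any weakly convergent vector that depends only on arms outside $J$. The first claim follows.

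For the second claim, Lemma~\ref{lem:stable} gives $Z_b=Z_b^\star+\op(1)$ for heavy $b$, and $\hat Y=Y_T+\op(1)$. The variables $Z_b^\star$ and $Y_T$ involve only heavy arms. By Lindeberg's theorem and \eqref{eq:heavy}, they are jointly asymptotically normal with the stated covariances. Light arms have $\pi_i=0$ by \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
We show that every subsequence has a further one on which $\varrho_T\to\varrho$ as in (i) and $W_T(u_T)\dto W_\varrho$. This proves (i) and (ii). We may assume that either $Q_1/v\to\infty$ or the subsequence is critical.

\emph{The stable case.} Lemma~\ref{lem:det}(b) and \eqref{eq:scale} give $s_a(y)/s_a(0)\to1$ for each $y$, uniformly in $a$. Hence $\varrho_T(y)-\varrho_T(0)\to0$, and along a further subsequence $\varrho_T$ tends to a constant. Then $W_\varrho$ is standard normal, and Lemma~\ref{lem:stable} applies.

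\emph{The critical case.} We may assume that the support of $u_T$ is $a_1<\dots<a_r$ with $r$ fixed, and that $p_{a_i}\to\pi_i$. Proposition~\ref{prop:budget} and Lemma~\ref{lem:mom} give $\hat s_{a_i}/s_{a_i}(\hat Y)\pto1$. Since the $Z_{a_i}$ are tight,
\[
W_T(u_T)=\sum_ie_{a_i}(\hat Y)Z_{a_i}+\op(1).
\]

We claim that each $e_{a_i}$ has total variation bounded uniformly in $T$. It is the composition of the monotone map $y\mapsto x(T-vy)$ with
\[
x\longmapsto\frac{u_{a_i}\sigma_{a_i}\,m_{a_i}(x+\Delta_{a_i})^{-1/2}}
{\big\{\sum_ju_{a_j}^2\sigma_{a_j}^2/m_{a_j}(x+\Delta_{a_j})\big\}^{1/2}}\in[-1,1].
\]
This continuous function is semialgebraic jointly in $x$ and the $3r+1$ parameters $c$ and $(u_{a_j},\sigma_{a_j},\Delta_{a_j})_{j\le r}$. In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is bounded independently of the parameters. This follows from the monotonicity and uniform finiteness theorems~\cite[Chapter~3]{vdD}, and it proves the claim.

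By Lemmas~\ref{lem:helly} and~\ref{lem:joint}, along a further subsequence $(e_{a_i}(y))_{i\le r}$ converges for every $y$ to a unit vector $\bar e(y)$, and
\[
W_T(u_T)\dto\bar e(G_2)^\top\zeta .
\]
Also $\varrho_T\to\varrho:=\pi^\top\bar e$ pointwise. Given $G_2=y$, the vector $\zeta$ has law $\cN(\pi y,I_r-\pi\pi^\top)$. So $\bar e(y)^\top\zeta$ has conditional law $\cN(\varrho(y)y,1-\varrho(y)^2)$, which identifies the limit as $W_\varrho$.

It remains to check the shape of $\varrho$. Light arms have $p_a\to0$, and heavy arms have $s_b(y)/s_b(0)\to1$ by \eqref{eq:lip}. Hence
\[
\varrho_T(y)=\frac{\sum_{b\in\cH}p_bu_bs_b(0)}{s(u,y)}+o(1).
\]
The numerator does not depend on $y$, and the denominator increases with $y$. Thus $\varrho$ or $-\varrho$ is nonnegative and nonincreasing.

\emph{Part (iii).} If the limit $\varrho$ is constant, $W_\varrho$ is standard normal. If it is not, then $\E W_\varrho=\E[G_2\varrho(G_2)]\ne0$, by \eqref{eq:cov} applied to $\pm\varrho$. So $W_T(u_T)\dto\cN(0,1)$ exactly when all subsequential limits of $\varrho_T$ are constant. This is the stated condition.
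\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
It suffices to show that $\varrho$ is constant in the critical case of the preceding proof. If $\pi=0$, then $\varrho=0$. Otherwise some arm $b$ in the support has $p_b$ bounded away from zero, and this arm is heavy. Fix $y$. By \eqref{eq:lip},
\[
|n_b^\star(T-vy)/n_b^\star-1|\le2|y|/(p_b\sqrt c).
\]
Then \eqref{eq:scale} and \eqref{eq:heavy} give
\[
|x(T-vy)-x(T)|=|h_b(T-vy)-h_b|=O(h_b/\sqrt c)=O(s_b(0)).
\]
For any arm $a$, the function $f(h)=\sigma_am_a(h)^{-1/2}$ satisfies $f(h)\le h/\sqrt c$ by \eqref{eq:m}. It also satisfies $f(h)\le f(\lambda h)\le\lambda f(h)$ for $\lambda\ge1$ by \eqref{eq:scale}. It is therefore Lipschitz with constant $c^{-1/2}$. By the assumption on the coefficients,
\[
|u_a|\,|s_a(y)-s_a(0)|=O\big(|u_a|s_b(0)/\sqrt c\big)=o\big(|u_b|s_b(0)\big)=o\big(s(u,0)\big).
\]
Hence $e_a(y)-e_a(0)\to0$ for every arm in the support, and $\varrho(y)=\varrho(0)$.
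\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Split the budget $T-2zT/\sqrt c$ into $n_1=\chi T/\sqrt c$ and $n_2=T-(2z+\chi)T/\sqrt c$. For bounded $z$ and bounded $\chi>0$, the standard-deviation term determines $B_2(n_2)$, because $g_T\to0$. A Taylor expansion of this term gives, uniformly,
\[
\frac{\sqrt T}{\sigma_2}\{B_2(n_2)-\Delta_2-B_1(n_1)\}
=\xi+z+\frac\chi2-\Big(\frac{b_T}{\sqrt\chi}\vee\frac{g_T}{\chi}\Big)+o(1).
\]
The left side increases with $\chi$ and is positive for a large constant $\chi$, so its root is bounded. Taking $z=0$ shows that $v\sim2T/\sqrt c$ and $(p_1,p_2)\to(0,1)$.

The budget $T-vy$ therefore corresponds to $z\to y$. If $y<-\xi$, the root tends to $2|\xi+y|$. If $y>-\xi$, it tends to zero and satisfies
\[
\chi\sim\frac{b_T^2}{(\xi+y)^2}\vee\frac{g_T}{\xi+y}.
\]
In both cases $e_2(y)^2/e_1(y)^2\sim\tau_T^2\chi\to w(y)$. Thus $\varrho_T(y)=e_2(y)+o(1)\to\varrho(y)$ for $y\ne-\xi$, and Theorem~\ref{thm:limits}(ii) applies. The nonincreasing function $\varrho$ is constant exactly when $\alpha_1\vee\alpha_2=\infty$. Otherwise $\E W_\varrho<0$ by \eqref{eq:cov}.
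\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
\emph{Upper bound.} Consider a subsequential limit $W_\varrho$, and write $G^-=(-G)\vee0$. If $\varrho\ge0$, Cauchy--Schwarz gives $-W_\varrho\le\{(G_1^-)^2+(G_2^-)^2\}^{1/2}$. If $\varrho\le0$, the same bound holds with $-G_2$ in place of $G_2$. Splitting by the signs of $G_1$ and $G_2$,
\[
\Prob\{(G_1^-)^2+(G_2^-)^2\ge z^2\}=\Phi(-z)+\tfrac14e^{-z^2/2}.
\]
The portmanteau theorem gives the upper bound.

\emph{An extremal function.} Let $\varrho_*(y)=(y^-/z)\wedge1$. For $G_2\in(-z,0)$, the inequality $W_{\varrho_*}<-z$ is equivalent to $G_1<-(z^2-G_2^2)^{1/2}$. For $G_2<-z$ it always holds, and for $G_2\ge0$ it means $G_1<-z$. So $\Prob(W_{\varrho_*}<-z)$ equals the upper bound. By the portmanteau theorem again, it suffices to find instances whose limit functions approach $\varrho_*$ pointwise.

\emph{The instances.} Fix $K\ge3$, weights $\alpha_j>0$ and numbers $0<d_2<\dots<d_{K-1}$. Let
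\[
F(w)=\sum_{j=2}^{K-1}\frac{\alpha_j}{(w+d_j)^2},\qquad \ell=T^{-1/2}c^{-1/8},\qquad \bar v=2T/\sqrt c.
\]
Let arm $a$ pay $\mu_a\pm\sigma_a$ with equal probabilities, where $\mu_1=1/2$ and
\[
\sigma_1^2=T^{-1/2}c^{-1/4};\qquad
\Delta_j=d_j\ell,\ \ \sigma_j^2=2\alpha_jc^{-7/4}\ \ (1<j<K);\qquad
\sigma_K=\tfrac14,\ \ \Delta_K=B_K(T).
\]
By Lemma~\ref{lem:det}(a), $h_a(\hat N)\le C\sqrt{c/T}$ for all $a$. Hence $n_{a,T}\ge\sqrt{cT}/C$ on $\cE$, and \eqref{eq:ess} holds.

Fix $w>0$. Since $\sigma_1^2=o(\ell)$, we have $m_1(w\ell)\sim\kappa c/(w\ell)=o(\bar v)$. By \eqref{eq:m}, $m_j(w\ell+\Delta_j)\sim\bar v\alpha_j/(w+d_j)^2$ for $1<j<K$. By \eqref{eq:scale}, $m_K(w\ell+\Delta_K)=T+O(T\ell/\Delta_K)=T+o(\bar v)$. Thus
\[
\Psi(w\ell)=T+\bar v\{F(w)+o(1)\}.
\]
In particular $x(T)>\ell$, so $\sum_{a<K}n_a^\star=O(\bar v)$. This gives $v\sim\bar v$ and $p_K\to1$.

It follows that $x(T-vy)/\ell\to w_F(y)$. Here $w_F(y)$ solves $F(w)=-y$ for $-F(0)<y<0$, equals $0$ for $y\le-F(0)$, and equals $\infty$ for $y\ge0$. Take $u_1=\sqrt{m_1(\ell)}/\sigma_1$ and $u_K=\sqrt T/\sigma_K$, with all other entries zero. Then $u_1^2s_1(y)^2\to w_F(y)$ and $u_Ks_K(y)\to1$. Hence $\varrho_T\to(1+w_F)^{-1/2}$.

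For $F_*(w)=z(1+w)^{-1/2}$ we have $(1+w_{F_*})^{-1/2}=\varrho_*$. Moreover,
\[
F_*(w)=\frac{2z}{\pi}\int_0^\infty\frac{\sqrt t}{(w+1+t)^2}\,dt .
\]
Finite Riemann sums of this integral are functions $F$ of the above form, and they can be chosen to converge pointwise to $F_*$. Since $F_*$ is strictly decreasing, $w_F\to w_{F_*}$ pointwise, as required.
\end{proof}

\section{Probability lemmas}\label{app:prob}

The first two lemmas concern one arm, whose subscript we omit. They adapt Lemmas~D.3, D.4 and~D.6 of~\cite{FHLXZ}. Let $V_n=\sum_{i\le n}\{(X_i-\mu)^2-\sigma^2\}$. The increments of both $S_n$ and $V_n$ are centered, bounded by one, and of variance at most $\sigma^2$. Also
\begin{equation}\label{eq:varid}
\hat\sigma_n^2=\sigma^2+V_n/n-(S_n/n)^2.
\end{equation}

\begin{lemma}\label{lem:unif}
Let $\gamma>0$, $n_0\ge1$ and $\eps\in(0,1)$. With probability at least $1-4(1+\log_2n_0)e^{-3\eps^2\gamma/14}$, for all $n\le n_0$ and all $\gamma'\ge\gamma$,
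\[
|\UCB(n,\gamma')-\mu-B(nc/\gamma')|\le3(1\vee\kappa^{-1})\sqrt\eps\,B(nc/\gamma').
\]
\end{lemma}

\begin{proof}
Put $d_n(\gamma)=\sigma\sqrt{\gamma/n}\vee\gamma/n$. On a dyadic block $m\le n\le2m$ we have $nd_n(\gamma)\ge\sqrt{\gamma w}$, where $w=m\sigma^2\vee\gamma$. The maximal form of Bernstein's inequality gives
\[
\Prob\Big(\max_{n\le2m}|S_n|\ge\eps\sqrt{\gamma w}\Big)
\le2\exp\Big\{-\frac{\eps^2\gamma w}{2(2w+w/3)}\Big\}=2e^{-3\eps^2\gamma/14},
\]
and likewise for $V_n$. So with the stated probability, $|S_n|\vee|V_n|\le\eps nd_n(\gamma)$ for all $n\le n_0$.

Since $|S_n|\le n$, \eqref{eq:varid} then gives $|\hat\sigma_n-\sigma|^2\le|\hat\sigma_n^2-\sigma^2|\le2\eps d_n(\gamma)$. The index error is thus at most
\[
\eps d_n(\gamma)+\sqrt{\gamma'/n}\,\sqrt{2\eps d_n(\gamma)}\le3\sqrt\eps\,d_n(\gamma').
\]
Finally, $d_n(\gamma')\le(1\vee\kappa^{-1})B(nc/\gamma')$.
\end{proof}

\begin{lemma}\label{lem:mom}
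For $m\ge2$, let
\[
\Xi(m)=1+\max_{m/2\le n\le2m}\Big\{\frac{|S_n|}{\sigma\sqrt m}+\sqrt m\,|\hat\sigma_n-\sigma|\Big\},
\]
with $\Xi(m)=1$ if $\sigma=0$. Then $\E\Xi(m)^2$ is bounded by a universal constant. For a fixed reward law, $\sup_m\E\Xi(m)^4<\infty$. If $\tilde n$ is any random index with $\tilde n\sigma^2\pto\infty$, then $\hat\sigma_{\tilde n}/\sigma\pto1$.
\end{lemma}

\begin{proof}
By \eqref{eq:varid}, $|\hat\sigma_n-\sigma|\le|V_n|/(n\sigma)+|S_n|/n$. Hence
\[
\Xi(m)\le1+3\max_{n\le2m}(|S_n|+|V_n|)/(\sigma\sqrt m),
\]
and Doob's inequalities in $L^2$ and $L^4$ give the moment bounds. It follows that
\[
\E\sup_{n\ge m}|\hat\sigma_n-\sigma|\le\sum_{j\ge0}\frac{\E\Xi(2^jm)}{\sqrt{2^jm}}\le\frac{C}{\sqrt m}.
\]
For the last claim, take $m=M/\sigma^2$, and let $T$ and then $M$ tend to infinity.
\end{proof}

The next lemma is a form of Wald's second identity for several arms at once.

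\begin{lemma}\label{lem:wald}
Let $\nu\le3T$ be a stopping time of the bandit process. Let $w_a\in\R$ and integers $0\le k_a\le k_a'$ be deterministic, and put $\tilde n_a=n_{a,\nu}\wedge k_a'$. Then
\[
\E\Big[\sum_aw_a(S_{a,\tilde n_a}-S_{a,k_a})\Big]^2=\sum_aw_a^2\sigma_a^2\,\E|\tilde n_a-k_a|.
\]
Consequently, if $\max_{a:w_a\ne0}|n_{a,\nu}/k_a-1|\pto0$, then
\[
\sum_aw_a(S_{a,n_{a,\nu}}-S_{a,k_a})=\op(1)\Big(\sum_aw_a^2\sigma_a^2k_a\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
After round $\nu$, reveal the rewards $X_{a,i}$ with $n_{a,\nu}<i\le k_a$ one at a time, in lexicographic order. Give $X_{a,i}-\mu_a$ the coefficient $w_a\mathbf 1\{k_a<i\le k_a'\}$ if it is revealed by round $\nu$, and the coefficient $-w_a$ if it is revealed afterwards. Each coefficient is known before its reward is revealed. The resulting martingale ends at the sum on the left, and orthogonality of its increments gives the identity. For the consequence, take $k_a'=2k_a$ and use bounded convergence.
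\end{proof}

\begin{lemma}\label{lem:helly}
Let $f_T$ be functions with values in $[-1,1]^r$, defined on intervals that exhaust $\R$, with uniformly bounded total variation. Suppose $(H_T,Y_T')\dto(H,G)$, where $G$ is real and has no atoms. Then along a subsequence $f_T$ converges pointwise to some $f$, and $(H_T,Y_T',f_T(Y_T'))\dto(H,G,f(G))$.
\end{lemma}

\begin{proof}
Write each coordinate of $f_T$ as a difference of two uniformly bounded monotone functions, and apply Helly's selection theorem to these. Outside the countably many discontinuities of their limits, $y_T\to y$ implies $f_T(y_T)\to f(y)$. The extended continuous mapping theorem gives the claim.
\end{proof}

\end{document}
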